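# Exact posteriors of wide Bayesian neural networks by symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Hron et al. (2020a) identified the wide limit of the exact posterior of a Bayesian neural network (BNN). In *function space*, it is the posterior of the limiting prior. In *parameter space*, everything except the top-layer bias reverts to the prior. We prove both statements at full strength. The first follows in one line from Bayes' rule, and we do not improve on that argument. The second, which accounts for nearly all of the original technical work, was obtained by adapting a layer-by-layer central limit theorem. We replace that proof with the variance bound for an average of independent variables, which we produce by relabelling hidden units. The new proof covers fully connected, convolutional, and attention networks together, needs no moment estimates for the activations, and also gives a finite width bound of optimal order.

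## 1. Introduction

A BNN is a neural network $f=f^{L+1}$ with $L$ hidden layers and random parameters $\theta$. The basic example is the fully connected network (FCN)

$$
f^1(x)=W^1x+b^1,\qquad f^{l}(x)=W^l\phi(f^{l-1}(x))+b^l,\quad 2\le l\le L+1 .
$$

Fix a finite dataset $D$ with inputs $\mathcal X$, and let $\ell(f(\mathcal X))$ be the likelihood of its targets. We write $\mathbb E$ for expectation under the prior. The exact posterior is given by Bayes' rule,

$$
\mathbb E[H\mid D]=\frac{\mathbb E[H\,\ell(f(\mathcal X))]}{\mathbb E[\ell(f(\mathcal X))]},\tag{1}
$$

where $H$ is any integrable function of the parameters or the outputs. The same formula defines the posterior of a random function $f$ that does not come from a finite network.

Hron et al. (2020a) prove three results about (1) at large width, and we keep their numbering. Proposition 1, which they call their main result, already has an essentially minimal proof. We include it but claim no simplification of it. For Corollary 1 we make a small simplification. Our main contribution is a short proof of Proposition 2, the only one of the three whose original proof is difficult.

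## 2. The prior at large width

Let $f_n$ be the function computed by the $n$th network in a sequence of growing width. Its prior law $P_{f_n}$ lives on a space of functions with the product topology and product $\sigma$-algebra. All test functions are taken to be measurable. Weak convergence, written $P_{f_n}\Rightarrow P_f$, means that $\mathbb Eh(f_n)\to\mathbb Eh(f)$ for every bounded continuous $h$.

Neal (1996) obtained a Gaussian process limit for one hidden layer. Later work treats deep FCNs (Matthews et al., 2018; Lee et al., 2018), convolutional networks (Garriga-Alonso et al., 2019; Novak et al., 2019), and attention (Hron et al., 2020b). As in Hron et al. (2020a), convergence of the prior is a *hypothesis* below. Our proofs use nothing from these papers, and $P_f$ need not be Gaussian.

## 3. The posterior at large width

**Assumption 1.** The likelihood is $\ell(f_n(\mathcal X))$, where $\ell\ge0$ is bounded, continuous, and the same for all $n$. Moreover $P_{f_n}\Rightarrow P_f$ and $Z:=\mathbb E\,\ell(f(\mathcal X))>0$.

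Set $M:=\sup\ell$ and $Z_n:=\mathbb E\,\ell(f_n(\mathcal X))$. Weak convergence gives $Z_n\to Z$, so the posterior is defined for all large $n$. We only consider such $n$. All proofs are in Appendix B.

**Proposition 1.** *Under Assumption 1, $P_{f_n\mid D}\Rightarrow P_{f\mid D}$.*

Unbounded statistics, such as predictive moments, need one further condition on the prior.

**Corollary 1.** *Under Assumption 1, if $h$ is continuous and $\mathbb E|h(f_n)|\to\mathbb E|h(f)|<\infty$, then $\mathbb E[h(f_n)\mid D]\to\mathbb E[h(f)\mid D]$.*

Continuity of the posterior as a function of the prior was studied earlier in Bayesian robustness (Basu et al., 1998). For FCNs, quantitative versions of Proposition 1 are available (Celli & Peccati, 2025). Our proof of Corollary 1 uses a single truncation in place of the two uniform integrability theorems cited in the original.

## 4. Parameter space

To compare different widths, we adopt the 'infinite-width, finite fan-out' convention of Matthews et al. (2018). Each hidden layer has countably many units, and the $n$th network uses a finite initial segment of them. Write $\theta_n=(\tilde\theta_n,b)$, where $b=b^{L+1}$ is the top-layer bias.[^1] The remaining parameters $\tilde\theta_n$ lie in $\mathbb R^I$ for a countable set $I$ that does not depend on $n$. Then

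$$
f_n(\mathcal X)=F_n+Ab,\tag{2}
$$

where $F_n$ is a function of $\tilde\theta_n$, and the fixed matrix $A$ repeats the bias across the training outputs.

**Assumption 2.** Assumption 1 holds, together with the following.

- The architecture is fixed. It consists of fully connected, convolutional, and attention layers, and of parameter-free layers such as nonlinearities, pooling, and residual connections.
- The smallest number $N_n$ of hidden neurons, hidden filters, or heads in a layer tends to infinity.
- The parameters are a priori independent centred Gaussians. Weights have variance $\sigma_w^2/\text{fan-in}$, or variance one under the neural tangent kernel (NTK) parametrisation, which moves the scale into the forward pass. Biases have a fixed variance $\sigma_b^2\ge0$.

Parameter-free layers are understood to commute with permutations of the hidden channels. This is implicit in the original proof, which needs exchangeable units, and the result is false for arbitrary parameter-free maps (Appendix A).

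Let $P_{\tilde\theta}$ be the weak limit of the priors $P_{\tilde\theta_n}$. It is a product measure in which parameters with vanishing variance equal zero and all others keep their Gaussian prior.

**Proposition 2.** *Under Assumption 2, $F_n$ converges weakly to a random vector $F$. If $F$ is taken independent of $b$, then $F+Ab$ has the law of $f(\mathcal X)$. Furthermore,*

$$
P_{\theta_n\mid D}\Rightarrow P_{\tilde\theta}\otimes P_{b\mid D},
\qquad
P_{b\mid D}(\mathrm d\beta):=\frac{\mathbb E\,\ell(F+A\beta)}{Z}\,P_b(\mathrm d\beta).
$$

This contains all three claims of the original proposition: the limit of $\tilde\theta_n$, the limit of the top-layer bias, and their independence in the limit.

Hron et al. (2020a) freeze finitely many parameters and show that the network still has the same limit. To do so, they repeat the induction of Matthews et al. (2018), using a central limit theorem for exchangeable arrays and eighth-moment bounds on the activations. They give the details for FCNs and an outline for other layers.

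We freeze nothing and use only the following fact. For a finite ordered set $J\subset I$, let $\tilde\theta_n^J$ denote the corresponding coordinates.

**Lemma 1.** *Under Assumption 2, each finite nonempty $J\subset I$ admits an integer $r\geq1$ with the following property. Whenever $k:=\lfloor N_n/r\rfloor\ge1$, there are pairwise disjoint ordered sets $J_1=J,J_2,\dots,J_k\subset I$ such that the prior law of $(\tilde\theta_n^{J_j},b,F_n)$ is the same for every $j$.*

The $k$ groups of parameters are independent, yet each has the same relationship with the output. In a covariance with the output, we may therefore replace a statistic of the first group by its average over all $k$ groups. That average is nearly constant, so the covariance is nearly zero. The same replacement gives a bound at finite width.

**Corollary 2.** *With $J$ and $r$ as in Lemma 1 and $N_n\ge r$, the supremum over Borel sets $B$ satisfies*

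$$
\sup_B\,\bigl|\mathbb P(\tilde\theta_n^J\in B\mid D)-\mathbb P(\tilde\theta_n^J\in B)\bigr|
\le\sqrt{\frac{\log(M/Z_n)}{2\lfloor N_n/r\rfloor}}\,.
$$

The left-hand side is unchanged by rescaling the weights, so the bound is equally informative under both parametrisations.

The ideas behind this argument have a long history. Moving finitely many coordinates to a disjoint set is the device behind the zero–one law of Hewitt & Savage (1955). The resulting asymptotic independence is a form of mixing in the sense of Rényi (1958). Corollary 2 is a version of the entropy bound for symmetric conditioning in Csiszár (1984), and Vaintrob & Hänni (2026) use a related per-neuron entropy bound for mean-field BNNs.

Closest to our argument, Hron et al. (2020a, Section 4) themselves offer exchangeability as an informal reason why no single weight should move far. Lemma 1 turns that remark into a proof, which we have not seen done elsewhere. Hron et al. (2022) describe the joint posterior of all weights in a stronger sense, but they assume a Gaussian likelihood and convergence of the empirical kernel.

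[^1]: If unused output units are also instantiated, their biases are independent of everything else and keep their prior at every width. We omit them.

## 5. Validation on a solvable network

The order $N_n^{-1/2}$ in Corollary 2 cannot be improved. Take

$$
f_n(x)=n^{-1/2}\sum_{i=1}^n v_i\operatorname{sign}(w_ix)
$$

with independent standard Gaussian weights. Observe $y=1$ at $x=1$, with $\ell(z)=e^{-(1-z)^2/2}$. The law of $f_n$ does not depend on $n$, so Assumption 2 holds.

The variables $u_i=v_i\operatorname{sign}(w_i)$ are a priori independent standard Gaussians. Gaussian conditioning gives

$$
u_1\mid D\sim\mathcal N\Bigl(\frac1{2\sqrt n},\,1-\frac1{2n}\Bigr).
$$

With $\Phi$ the standard Gaussian distribution function, the data thus raise the probability of $\{u_1>0\}$ by

$$
\Phi\bigl((4n-2)^{-1/2}\bigr)-\tfrac12\sim(8\pi n)^{-1/2}\approx0.20\,n^{-1/2}.
$$

For the pair $(w_1,v_1)$ we may take $r=1$. Since $M/Z_n=\sqrt2\,e^{1/4}$, Corollary 2 gives the upper bound $0.55\,n^{-1/2}$.

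## 6. Conclusion

Once the prior over functions converges, no further analysis of the hidden activations is needed to find the limit of the posterior. Bayes' rule settles the question in function space. In parameter space, it is enough to add that every finite group of parameters, apart from the top-layer bias, has many independent copies playing the same role in the network.

## Appendix A. Parameter-free layers that single out a unit

The following example shows that 'parameter-free layer' cannot mean an arbitrary map, either here or in the original statement.

**Example 1.** Start from the hidden layer $(w_ix)_{i\le n}$, copy its first coordinate into every channel, and apply a readout with weights $v_i/\sqrt n$. Let all $w_i,v_i$ be independent standard Gaussians. Then $f_n(x)=Gw_1x$, where $G\sim\mathcal N(0,1)$ is independent of $w_1$.

For the single input $x=1$ and $\ell(z)=e^{-z^2/2}$, Assumption 1 holds. However, the posterior density of $w_1$ relative to its prior is proportional to $(1+w_1^2)^{-1/2}$ for every $n$. Hence $w_1$ does not revert to its prior.

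## Appendix B. Proofs

The proof of Proposition 2 uses two textbook facts.

- **Lévy's continuity theorem.** If the characteristic functions of random vectors in $\mathbb R^q$ converge pointwise to a function continuous at zero, then the vectors converge weakly to a law with that characteristic function.
- **Countable products.** Probability measures on $\mathbb R^{\mathbb N}$ converge weakly to $P$ if all their finite-dimensional marginals converge weakly to those of $P$ (Billingsley, 1999, Section 2).

**Proof of Proposition 1** (as in Hron et al., 2020a). Regard $\ell$ as a function of $f$. If $h$ is bounded and continuous, so is $h\ell$. By (1),

$$
\mathbb E[h(f_n)\mid D]=\frac{\mathbb E(h\ell)(f_n)}{Z_n}\longrightarrow\frac{\mathbb E(h\ell)(f)}{Z}=\mathbb E[h(f)\mid D].\qquad\square
$$

**Proof of Corollary 1.** Let $h_c$ be $h$ clipped to $[-c,c]$. Then $|h\ell-h_c\ell|\le M(|h|-|h_c|)$, and both $h_c\ell$ and $|h_c|$ are bounded and continuous. Since $\mathbb E|h(f_n)|\to\mathbb E|h(f)|$, it follows that

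$$
\limsup_n\bigl|\mathbb E(h\ell)(f_n)-\mathbb E(h\ell)(f)\bigr|\le2M\,\mathbb E\bigl[|h(f)|-|h_c(f)|\bigr].
$$

The right-hand side vanishes as $c\to\infty$ by dominated convergence. Now divide by $Z_n\to Z>0$. $\square$

**Proof of Lemma 1.** Call an index a *label* if it numbers a hidden neuron, a hidden filter, or a head. Every parameter other than $b$ carries at least one label.

Let $\pi$ be a permutation of $\{1,\dots,N_n\}$, extended by the identity, and apply it to all labels in all layers at once. This preserves the prior, because it rearranges i.i.d. entries within each weight or bias array. It leaves $b$ alone. It also leaves $F_n$ unchanged, because it only reorders the sums in the forward pass (written out in Appendix B.1). Hence $(\tilde\theta_n^{\pi(J)},b,F_n)$ has the same law as $(\tilde\theta_n^{J},b,F_n)$.

Let $r$ be the largest label occurring in $J$. For $1\le j\le k$, let $\pi_j$ swap $i$ with $i+(j-1)r$ for each $i\le r$, and set $J_j=\pi_j(J)$. Every parameter in $J_j$ has a label, and all its labels lie in $\{(j-1)r+1,\dots,jr\}$. The sets $J_j$ are therefore disjoint. $\square$

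**Proof of Proposition 2.** Write $\chi_X$ for the characteristic function of $X$. The two summands in (2) are independent, and $\chi_{Ab}$ never vanishes because $Ab$ is Gaussian. Thus

$$
\chi_{F_n}=\chi_{f_n(\mathcal X)}/\chi_{Ab}\longrightarrow\chi_{f(\mathcal X)}/\chi_{Ab}.
$$

By Lévy's theorem, $F_n\Rightarrow F$ for some $F$ with $\chi_F\chi_{Ab}=\chi_{f(\mathcal X)}$. This proves the claims about $F$.

Fix a finite nonempty $J\subset I$ and take $J_1,\dots,J_k$ from Lemma 1. For fixed vectors $s,t$, set

$$
U_j=e^{\mathrm i\langle s,\tilde\theta_n^{J_j}\rangle},\qquad T=e^{\mathrm i\langle t,(b,F_n)\rangle}.
$$

By the lemma, the $U_j$ are i.i.d. and $\mathbb E[U_jT]$ does not depend on $j$. Since $|U_j|=|T|=1$, the Cauchy–Schwarz inequality gives

$$
\bigl|\mathbb E[U_1T]-\mathbb EU_1\,\mathbb ET\bigr|
=\Bigl|\mathbb E\Bigl[T\cdot\frac1k\sum_{j=1}^k(U_j-\mathbb EU_j)\Bigr]\Bigr|
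\le\frac1{\sqrt k}\longrightarrow0 .
$$

We know that $\tilde\theta_n^J\Rightarrow\tilde\theta^J$, that $F_n\Rightarrow F$, and that $b$ is independent of $F_n$. Lévy's theorem therefore yields

$$
(\tilde\theta_n^J,b,F_n)\Rightarrow(\tilde\theta^J,b,F)
$$

under the prior, with the three limiting components independent. For bounded continuous $h$, equation (1) now gives

$$
\mathbb E[h(\tilde\theta_n^J,b)\mid D]
=\frac{\mathbb E[h(\tilde\theta_n^J,b)\,\ell(F_n+Ab)]}{Z_n}
\longrightarrow
\frac{\mathbb E[h(\tilde\theta^J,b)\,\ell(F+Ab)]}{Z}.
$$

By independence, the limit equals $\int h\,\mathrm d(P_{\tilde\theta^J}\otimes P_{b\mid D})$. All finite-dimensional marginals thus converge, which completes the proof. $\square$

**Proof of Corollary 2.** Fix a Borel set $B$ and let

$$
S=\frac1k\sum_{j=1}^k\mathbf 1\{\tilde\theta_n^{J_j}\in B\}-\mathbb P(\tilde\theta_n^J\in B).
$$

By Lemma 1 and (1), the difference to be bounded is $\delta=\mathbb E[S\mid D]$. Hoeffding's (1963) lemma states that a centred variable $X$ confined to an interval of length one satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$. Using Jensen's inequality, then $\ell\le M$, and then this lemma for each of the $k$ independent terms, we obtain

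$$
e^{\lambda\delta}\le\mathbb E[e^{\lambda S}\mid D]\le\frac M{Z_n}\,\mathbb Ee^{\lambda S}\le\frac M{Z_n}\,e^{\lambda^2/(8k)}.
$$

The choice $\lambda=4k\delta$ gives $2k\delta^2\le\log(M/Z_n)$. $\square$

### B.1. Checking that relabelling preserves the output

For completeness, we verify this familiar symmetry for each type of layer. Let $z_{p,i}$ be an activation at position $p$ and channel $i$, and let primes refer to the relabelled network. Read $\pi$ as the identity on the input and output channels of the network. Every hidden width and head count $d$ is at least $N_n$, so $\pi$ permutes $\{1,\dots,d\}$.

The relation $z'_{p,i}=z_{p,\pi(i)}$ holds at the input. We check that each layer $z\mapsto y$ preserves it. NTK scale factors do not depend on the labels and are omitted.

*Convolutional and fully connected layers.* If $y_{p,i}=\beta_i+\sum_{c,j}W_{c,i,j}\,z_{p+c,j}$, then

$$
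y'_{p,i}=\beta_{\pi(i)}+\sum_{c,j}W_{c,\pi(i),\pi(j)}\,z_{p+c,\pi(j)}=y_{p,\pi(i)} .
$$

Strides and spatial padding affect only the position index. A fully connected layer, with or without flattening, is the case of one output position and a filter covering all input positions.

*Attention layers.* Head $\eta$ forms queries $Q^\eta_{p,c}=\sum_jz_{p,j}W^{Q,\eta}_{j,c}$, and forms keys and values in the same way. It returns a function $H^\eta$ of these three arrays, using the same function for every head. The layer output is

$$
y_{p,i}=\beta_i+\sum_{\eta,c}H^\eta_{p,c}W^{O,\eta}_{c,i}.
$$

Relabelling acts on $\eta$, $j$, and $i$, but not on the within-head coordinate $c$. Reordering the sum over $j$ gives $(Q')^\eta=Q^{\pi(\eta)}$, and likewise for keys and values. Hence $(H')^\eta=H^{\pi(\eta)}$. Reordering the sum over $\eta$ then gives $y'_{p,i}=y_{p,\pi(i)}$.

*Parameter-free layers.* These commute with channel permutations. For a residual connection, both summands are permuted in the same way because a single $\pi$ is used throughout the network.

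At the output $\pi$ acts as the identity, so $f_n'=f_n$ and $F_n'=F_n$. $\square$
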